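# Technical Report: Sharp Euclidean Tracking Bounds for Totally Asynchronous Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely totally asynchronous gradient descent tracks a moving minimizer in the Euclidean norm. Behrendt and Hale bounded the error in the worst block, which controls the Euclidean error of $N$ agents only up to a factor $\sqrt N$. When the Hessians have a common comparison matrix, we remove this factor and compute the exact worst-case error for every sequence of drifts and positive cycle counts. With one or two communication cycles per objective, the asymptotic value equals that of synchronous gradient descent. A dimension-free bound survives when objectives change faster than cycles are completed. When the comparison matrix changes with time, we again find the exact worst case, and it is dimension-free precisely above a threshold number of cycles. Under block diagonal dominance alone, with contraction factor $q\ge 1/2$, drift $\sigma$ and one cycle per objective, the worst root-mean-square error is $\Theta(\sigma q^{\log^*N}/(1-q))$, where $\log^*$ is the iterated logarithm.

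## I. Introduction

Power networks, robot teams and online estimators must often follow the solution of a convex program whose data keep changing. The work is commonly divided among agents that compute at different speeds and whose messages suffer unpredictable delays. An algorithm is *totally asynchronous* if it needs no bound on those delays.

Behrendt and Hale [1] proved that block gradient descent tracks the minimizer under total asynchrony when the Hessians are block diagonally dominant. Suppose that the minimizer moves a Euclidean distance of at most $\sigma$ at each change of objective, that a gradient step contracts by $q$, and that the agents complete $c$ communication cycles per objective. Their main theorem then bounds the asymptotic error of each block by $\sigma q^c/(1-q^c)$.

Synchronous gradient descent obeys this same bound for the Euclidean error of the *entire* decision vector. For that error, [1] gives only $\sqrt N\sigma q^c/(1-q^c)$. The gap reflects a real concern, since a stale value can be read many times and its error copied throughout the network. We determine how much of this loss occurs, without changing the algorithm.

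**Summary of Contributions:**

- For objectives with a common comparison matrix, we give a finite-time Euclidean bound that is independent of $N$ and cannot be lowered (Theorem 1 and Proposition 1). For $c\le2$, its limit is the synchronous bound (Corollary 1). This class includes arbitrary time-varying local costs with a fixed, dominated quadratic coupling.
- For the same class, we dispense with timescale separation. Only the distance the minimizer travels during a cycle matters (Theorem 2).
- For comparison matrices that change with time, which covers all diagonally dominant time-varying quadratic programs, we find the exact worst case and the exact number of cycles needed for dimension-free tracking (Theorem 3 and Corollary 2).
- With no comparison matrix, we show that the $m$-th largest block error decays like $q^{\log^*m}$ (Theorem 4). This rate is attained (Theorem 5), so the dimension-free results need some hypothesis beyond those of [1].

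**Related Work.** The classical theory of asynchronous iterations uses comparison matrices, nested boxes and maximum norms [2]–[4]. Recent totally asynchronous momentum methods [5], [6] are also analyzed in the maximum norm, for static problems. The Euclidean analysis with unbounded delays in [7] concerns static problems and randomly selected blocks.

For moving minimizers, the closest Euclidean result is that of Bernstein and Dall'Anese [8, Theorem 3]. It requires synchronous computations, bounded delays, and a contraction factor below $1/\sqrt{N_d+1}$, where $N_d$ bounds the number of outdated variables at an agent. It applies to general Euclidean contractions. Our results use more structure but allow every contraction factor below one. A maximum-norm bound in which delays span several objectives is given in [8, Theorem 2]. The successors [9], [10] of [1] treat feedback optimization and asynchronous sampling under bounded delays. Tight bounds for centralized online gradient descent appear in [11].

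We use the nested boxes of [4] and the cycle count of [12]. Our boxes solve an obstacle problem, a standard object in complementarity theory [13] and optimal stopping [14]. The new ingredient in Theorems 1–3 is a sharp estimate of how its solution responds to drift (Lemma 3). The example in Theorem 5 uses two standard arguments from coding theory, the greedy Gilbert construction and the Johnson bound.

Sections II and III describe the problem and the algorithm. Section IV proves the upper bounds, and Section V converts them into cycle requirements. Section VI gives matching examples, and Section VII concludes.

## II. Problem Formulation

The agents are indexed by $[N]=\{1,\dots,N\}$. The objectives are indexed by $\mathcal T$, which is $\{0,\dots,T\}$ or $\{0,1,2,\dots\}$.

**Problem 1.** For each $t\in\mathcal T$, minimize $f(u,t)$ over $u=(u_1,\dots,u_N)\in U$.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. We also write
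$$|u|=(\|u_1\|,\dots,\|u_N\|),\qquad \|u\|_{2,\infty}=\max_i\|u_i\|.$$
The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. The blocks of the Hessian $H(u,t)=\nabla^2f(u,t)$ are $H_{ij}(u,t)$.

**Assumption 1.** Each $f(\cdot,t)$ is twice continuously differentiable, and $U=U_1\times\dots\times U_N$ with each $U_i$ nonempty, closed and convex.

**Assumption 2.** For each $t$ there is $\beta_t>0$ such that, for all $u\in U$ and $i\in[N]$,
$$\lambda_{\min}(H_{ii}(u,t))\ge\beta_t+\sum_{j\ne i}\|H_{ij}(u,t)\|.$$

Then $f(\cdot,t)$ is strongly convex on $U$. Denote its minimizer by $\hat u^t$.

**Assumption 3.** The vector $\delta^t=|\hat u^{t+1}-\hat u^t|$ satisfies $\|\delta^t\|\le\sigma_t$.

These are the assumptions placed on the problem in [1], except that $U$ need not be compact. Several results use the following classical notion in place of Assumption 2.

**Definition 1.** A symmetric positive definite $A\in\mathbb R^{N\times N}$ is a *comparison matrix* for $f(\cdot,t)$ if, for all $u\in U$,
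$$H_{ii}(u,t)\succeq A_{ii}I,\qquad \|H_{ij}(u,t)\|\le-A_{ij}\quad(i\ne j).$$

This also implies strong convexity, because $z^THz\ge|z|^TA|z|$. The matrix $A$ need not be diagonally dominant.

For example, let $f(u,t)=\sum_if_i(u_i,t)+\frac12u^TQ(t)u$ satisfy Assumption 2, with $Q(t)$ symmetric. A comparison matrix is given by $A_{ij}=-\|Q_{ij}(t)\|$ and $A_{ii}=\beta_t+\sum_{j\ne i}\|Q_{ij}(t)\|$. If $Q$ is constant and $\inf_t\beta_t>0$, then one comparison matrix serves for all $t$.

## III. Asynchronous Update Law

### A. Time and Timescale Separation

Operations occur at ticks $k=0,1,\dots$. The objective $f(\cdot,t)$ is in force during *epoch* $t$, which consists of the ticks $\eta_{t-1}\le k<\eta_t$, where $0=\eta_{-1}<\eta_0<\cdots$. Let $t(k)$ be the epoch containing tick $k$. Epochs may have any lengths. Each theorem states what separation of timescales, if any, it requires.

### B. Formal Algorithm Statement

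Agent $i$ stores a copy $u^i(k)\in U$ of the decision vector and owns the block $x_i(k)=u_i^i(k)$. It computes at the ticks in a set $K^i$. Let
$$P_t(u)=\Pi_U[u-\gamma_t\nabla f(u,t)].$$

**Algorithm 1** (from [1]). For all $i,j\in[N]$,
$$x_i(k+1)=\begin{cases}\big(P_{t(k)}(u^i(k))\big)_i,&k\in K^i,\\ x_i(k),&k\notin K^i,\end{cases}\qquad u^i_j(k)=x_j(\tau^i_j(k)).$$

Here $\tau^i_j(k)\le k$ and $\tau_i^i(k)=k$. Messages arrive in order, so $\tau^i_j$ is nondecreasing. The value $\tau^i_j(k)=-1$ means that agent $i$ still holds its initial guess $u^i_j(0)$. If agent $i$ never needs block $j$, we set $\tau^i_j(k)=k$ for bookkeeping.

Throughout, the stepsizes $\gamma_t>0$ satisfy
$$\gamma_t\|H_{ii}(u,t)\|\le1\quad\text{for all }i\in[N],\ u\in U.\tag{1}$$
The restriction printed in [1, Proposition 1] involves the off-diagonal blocks instead. Its proof uses the identity $\|I-\gamma_tH_{ii}\|=1-\gamma_t\lambda_{\min}(H_{ii})$, which (1) guarantees. Under Assumption 2, put $q_t=1-\gamma_t\beta_t$.

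**Definition 2.** An interval of ticks $[a,b)$ is a *cycle* if every agent $j$ computes at some tick $k_j\in[a,b)$ with $\tau^i_j(b)>k_j$ for all $i$. The largest number of disjoint cycles in epoch $t$ is $c(t)$.

Our bounds also cover messages in transit. The *live* values of block $j$ at time $k$ are the stored values $u_j^i(k)$ and the values $x_j(k')$ with $\max\{0,\min_i\tau^i_j(k)\}\le k'\le k$. The definitions give two facts.

- **(L1)** A value live at time $k+1$ was live at time $k$ or was computed at tick $k$.
- **(L2)** If $[a,b)$ is a cycle, every value live at time $b$ was computed during $[a,b)$.

Let $e_j(k,t)$ be the largest distance from $\hat u^t_j$ to a value of block $j$ live at time $k$. Define
$$e^t=e(\eta_t,t),\qquad \sigma_{-1}=\|e(0,0)\|,\qquad D_0=\max_je_j(0,0).$$
Every agent's copy satisfies $\|u^i(\eta_t)-\hat u^t\|\le\|e^t\|$. In this notation, the main result of [1], its Theorem 2, is
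$$\|u^i(\eta_t)-\hat u^t\|_{2,\infty}\le D_0\prod_{r=0}^tq_r^{c(r)}+\sum_{p=1}^t\sigma_{p-1}\prod_{r=p}^tq_r^{c(r)}.\tag{2}$$

## IV. Convergence Results

We first analyze a single objective and a single change of objective, and then iterate. Assumptions 1 and 3 hold throughout this section.

**Lemma 1.** Under Assumption 2, $P_t$ is $q_t$-Lipschitz on $U$ in both $\|\cdot\|$ and $\|\cdot\|_{2,\infty}$. If $A$ is a comparison matrix for $f(\cdot,t)$, then $I-\gamma_tA\ge0$ and
$$|P_t(u)-\hat u^t|\le(I-\gamma_tA)|u-\hat u^t|\qquad(u\in U).$$

*Proof:* Fix $u,u'\in U$. Let $G_{ij}$ be the average, along the segment between them, of the norm of block $(i,j)$ of $I-\gamma_tH$. Projections are nonexpansive, so $|P_t(u)-P_t(u')|\le G|u-u'|$.

The matrix $G$ is symmetric and nonnegative. By (1) and Assumption 2, its row sums are at most $q_t$, and hence so is its spectral norm. Given a comparison matrix, (1) yields $G\le I-\gamma_tA$. Finally, $P_t(\hat u^t)=\hat u^t$. ∎

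**Definition 3.** Let $\rho\in(0,1)$. A *$\rho$-majorant* for epoch $t$ is a matrix $M=I-\gamma A$ with $0\preceq M\preceq\rho I$, where $A$ is a comparison matrix for $f(\cdot,t)$ and $0<\gamma\le\gamma_t$.

A majorant is entrywise nonnegative. If $\gamma_t\le1/\|A\|$, we can take $\gamma=\gamma_t$ and any $\rho\ge1-\gamma_t\lambda_{\min}(A)$. This lower limit is at most $q_t$ when the row sums of $A$ are at least $\beta_t$, as in the example of Section II. For any stepsize satisfying (1), we can take $\gamma=\gamma_t/2$, because the Perron–Frobenius theorem places the eigenvalues of $I-\gamma_tA$ in $(-1,1)$.

For a majorant $M$, define the convex cone
$$\mathcal C=\{v\in\mathbb R^N:v\ge0,\ Mv\le v\}.$$
It satisfies $M\mathcal C\subseteq\mathcal C$.

**Lemma 2 (Invariant Boxes).** Let $M$ be a majorant for epoch $t$. Suppose $e(k,t)\le v$ for some $v\in\mathcal C$ and $k\in[\eta_{t-1},\eta_t]$. Then this bound persists through time $\eta_t$, and each value of block $i$ computed in $[k,\eta_t)$ lies within $(Mv)_i$ of $\hat u_i^t$. If $[k,\eta_t)$ contains $c$ disjoint cycles, then $e^t\le M^cv$.

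*Proof:* Since $Av\ge0$, Lemma 1 shows that $|u-\hat u^t|\le v$ implies
$$|P_t(u)-\hat u^t|\le v-\gamma_tAv\le Mv\le v.$$
Induction using (L1) proves the first two claims. After one cycle, (L2) replaces $v$ by $Mv\in\mathcal C$, and the argument repeats. ∎

When the minimizer moves, the enlarged vector of error bounds usually leaves $\mathcal C$. We return it to $\mathcal C$ by solving an obstacle problem. For $g\ge0$, let
$$R(g)=\operatorname*{argmin}_{y\ge g}\ y^T(I-M)y.$$
We measure the result with the seminorm
$$\|v\|_*^2=\frac{v^TM(I-M)v}{\rho(1-\rho)}.$$
Every eigenvalue $\lambda$ of $M$ satisfies $0\le\lambda\le\rho$, and hence $\lambda(1-\rho)\le\rho(1-\lambda)$. Diagonalizing $M$ gives
$$\|Mv\|_*\le\rho\|v\|_*,\qquad \|Mv\|\le\rho\|v\|_*,\qquad \|(I-M)v\|\ge(1-\rho)\|v\|_*.\tag{3}$$

For $\epsilon,\sigma\ge0$, define
$$F_\rho(\epsilon,\sigma)=\max_{s\ge1}\frac{\epsilon+s\sigma}{\rho+(1-\rho)s^2}.\tag{4}$$
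This function is nondecreasing in both arguments. Maximizing over $s$ gives
$$F_\rho(\epsilon,\sigma)=\begin{cases}\epsilon+\sigma,&\text{if }\sigma\le2(1-\rho)(\epsilon+\sigma),\\[4pt] \dfrac{\epsilon+\sqrt{\epsilon^2+\rho\sigma^2/(1-\rho)}}{2\rho},&\text{otherwise.}\end{cases}$$

**Lemma 3 (Response to Drift).** Let $M$ be a $\rho$-majorant and let $v,\delta\ge0$. Then $y=R(Mv+\delta)$ lies in $\mathcal C$, and
$$\|y\|_*\le F_\rho(\rho\|v\|_*,\|\delta\|).$$

*Proof:* Put $\mu=(I-M)y$. The optimality conditions for $R$ are
$$\mu\ge0,\qquad \mu^T(y-Mv-\delta)=0.$$
The first gives $y\in\mathcal C$. Substituting $y=\mu+My$ into the second gives
$$\|\mu\|^2+y^TM(I-M)y=y^TM(I-M)v+\mu^T\delta.$$
Let $Y=\|y\|_*$, which we may assume is positive. Applying Cauchy–Schwarz to both terms on the right yields
$$\|\mu\|^2+\rho(1-\rho)Y^2\le\rho(1-\rho)Y\|v\|_*+\|\mu\|\|\delta\|.$$
By (3), $\|\mu\|=s(1-\rho)Y$ for some $s\ge1$. Dividing by $(1-\rho)Y$ gives
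$$\big(\rho+(1-\rho)s^2\big)Y\le\rho\|v\|_*+s\|\delta\|.\qquad\blacksquare$$

We can now prove the main result.

**Theorem 1 (Finite-Time Euclidean Tracking Bound).** Suppose one matrix $M$ is a $\rho$-majorant for every epoch, and $c(t)\ge1$ for all $t$. Define
$$\epsilon_{-1}=0,\qquad \epsilon_t=\rho^{c(t)}F_\rho(\epsilon_{t-1},\sigma_{t-1}).\tag{5}$$
Then Algorithm 1 satisfies
$$\|e^t\|\le\epsilon_t\qquad\text{for all }t\in\mathcal T.$$
Moreover, each block satisfies $e_i^t\le\sqrt{\omega_i}\,\epsilon_t$, where
$$\omega_i=\frac{1-\rho}{\rho}\big[M(I-M)^{-1}\big]_{ii}\le1.$$

*Proof:* Define
$$v^0=R(e(0,0)),\qquad w^t=M^{c(t)-1}v^t,\qquad v^{t+1}=R(Mw^t+\delta^t).$$
Each $v^t$ lies in $\mathcal C$. If $e(\eta_{t-1},t)\le v^t$, then Lemma 2 gives $e^t\le Mw^t$. The triangle inequality then gives
$$e(\eta_t,t+1)\le Mw^t+\delta^t\le v^{t+1}.$$
By induction, $e^t\le Mw^t$ for all $t$.

Lemma 3 with $v=0$ gives $\|v^0\|_*\le F_\rho(0,\sigma_{-1})$. Also, by (3) and Lemma 3,
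$$\rho\|w^t\|_*\le\rho^{c(t)}\|v^t\|_*,\qquad \|v^{t+1}\|_*\le F_\rho(\rho\|w^t\|_*,\sigma_t).$$
Thus $\rho\|w^t\|_*\le\epsilon_t$ by induction, and (3) gives $\|e^t\|\le\|Mw^t\|\le\epsilon_t$.

For the last claim, let $z$ be column $i$ of $(I-M)^{-1}$. Cauchy–Schwarz gives
$$(Mw^t)_i=z^TM(I-M)w^t\le\sqrt{\omega_i}\,\rho\|w^t\|_*.$$
Finally, $\omega_i\le1$ because $M(I-M)^{-1}\preceq\frac{\rho}{1-\rho}I$. ∎

**Corollary 1 (Asymptotic Euclidean Tracking Bound).** In Theorem 1, suppose $c(t)\ge c\ge1$ and $\sigma_t\le\sigma$ for all $t\ge0$. Then
$$\limsup_{t\to\infty}\|e^t\|\le\begin{cases}\dfrac{\sigma\rho^c}{1-\rho^c},&\text{if }\rho^c\ge2\rho-1,\\[10pt] \dfrac{\sigma\rho^c}{2\sqrt{(1-\rho)(\rho-\rho^c)}},&\text{otherwise.}\end{cases}\tag{6}$$
The first case applies whenever $c\le2$ or $\rho\le1/2$.

*Proof:* The map $\epsilon\mapsto\rho^cF_\rho(\epsilon,\sigma)$ is a maximum of increasing affine maps with slopes at most $\rho^c$. It is therefore an increasing contraction. Its fixed point is the largest of their fixed points, namely
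$$\max_{s\ge1}\frac{\rho^cs\sigma}{\rho-\rho^c+(1-\rho)s^2}.$$
The maximum occurs at $s^2=\max\{1,(\rho-\rho^c)/(1-\rho)\}$. ∎

**Remark 1.** For $c\le2$ and $q_t=\rho$, the limit that (2) gives for one block now bounds the whole vector. The estimate for a single block can improve too. For the all-to-all coupling $M=\frac\rho N\mathbf 1\mathbf 1^T$, we have $\omega_i=1/N$, a gain of $\sqrt N$ in the norm used in [1]. For larger $c$, the ratio of (6) to the synchronous bound is of order $\sqrt{\min\{c,1/(1-\rho)\}}$. Proposition 1 shows that this loss is real.

If every cycle spans a change of objective, then $c(t)=0$ for all $t$, and (2) simply adds up the drifts. The next theorem gives a bounded error in this case as well.

**Theorem 2 (Tracking without Timescale Separation).** Suppose one matrix $M$ is a $\rho$-majorant for every epoch. Let $0=k_0<k_1<\cdots$ be such that each $[k_r,k_{r+1})$ is a cycle. Put $\Sigma_{-1}=\sigma_{-1}$, $\xi_{-1}=0$, and
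$$\Sigma_r=\sum_{t=t(k_r)}^{t(k_{r+1})-1}\sigma_t,\qquad \xi_r=\rho F_\rho(\xi_{r-1},\Sigma_{r-1}+\Sigma_r).$$
Then $\|e(k_{r+1},t(k_{r+1}))\|\le\xi_r+\Sigma_r$. If $\Sigma_r\le\Sigma$ for all $r\ge0$, then
$$\limsup_{r\to\infty}\|e(k_r,t(k_r))\|\le\frac{1+\rho}{1-\rho}\,\Sigma.$$

*Proof:* Let $\Delta_r$ be the sum of $\delta^t$ over the range defining $\Sigma_r$, and let $\Delta_{-1}=e(0,0)$. We construct $v^r\in\mathcal C$ such that
$$\rho\|v^r\|_*\le\xi_r,\qquad e(k_{r+1},t(k_{r+1}))\le Mv^r+\Delta_r.\tag{7}$$
Take $v^{-1}=0$. Given $v^{r-1}$, put $w=Mv^{r-1}\in\mathcal C$ and $m=t(k_{r+1})-t(k_r)$. Let $d_0=\Delta_{r-1}$, and let $d_\ell=\delta^{t(k_r)+\ell-1}$ for $1\le\ell\le m$.

The norms of these vectors sum to at most $S=\Sigma_{r-1}+\Sigma_r$. We can therefore write $d_\ell=\lambda_\ell d'_\ell$, where $\lambda_\ell\ge0$, $\sum_\ell\lambda_\ell=1$, $d'_\ell\ge0$ and $\|d'_\ell\|\le S$. For $-1\le j\le m$, set
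$$y^j=\sum_{\ell\le j}\lambda_\ell R(w+d'_\ell)+\sum_{\ell>j}\lambda_\ell w.$$
Then $y^j\in\mathcal C$, $y^{-1}=w$, and $y^j\ge y^{j-1}+d_j$.

By Lemma 2 and induction on $j$, the errors in the part of the cycle that lies in epoch $t(k_r)+j$ are bounded by $y^j$. Values computed there lie blockwise within $My^j\le My^m$ of that epoch's minimizer. Hence they lie within $My^m+\Delta_r$ of $\hat u^{t(k_{r+1})}$.

By (L2), the second part of (7) holds with $v^r=y^m$. The first part follows from Lemma 3 and convexity of $\|\cdot\|_*$. Now (3) gives the finite-time bound. The proof of Corollary 1, with $c=1$, gives $\limsup\xi_r\le2\Sigma\rho/(1-\rho)$. ∎

The asymptotic bound is within a factor of two of the best possible. A single agent minimizing $\frac{1-\rho}{2}(u-\Sigma t)^2$, with one unit step per epoch, has limiting error $\Sigma/(1-\rho)$ just after each change.

We next let the majorant change. Define
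$$\Gamma(\rho)=F_\rho(0,1)=\begin{cases}1,&\rho\le1/2,\\ \big(2\sqrt{\rho(1-\rho)}\big)^{-1},&\rho>1/2.\end{cases}$$

**Theorem 3 (Changing Couplings).** Suppose each epoch $t$ has a $\rho_t$-majorant and $c(t)\ge1$. Then
$$\|e^t\|\le\sum_{p=0}^t\sigma_{p-1}\prod_{r=p}^t\Gamma(\rho_r)\rho_r^{c(r)}.\tag{8}$$

*Proof:* Use the majorant of epoch $t$, and let $g=e(\eta_{t-1},t)$. Lemma 3 with $v=0$ gives $\|R(g)\|_*\le\Gamma(\rho_t)\|g\|$. Lemma 2 and (3) then give
$$\|e^t\|\le\Gamma(\rho_t)\rho_t^{c(t)}\big(\|e^{t-1}\|+\sigma_{t-1}\big),$$
where $e^{-1}=0$. Iterating proves (8). ∎

Finally, we return to the full class considered in [1]. Define
$$\mathrm{tw}(0)=1,\qquad \mathrm{tw}(h+1)=2^{\mathrm{tw}(h)},\qquad \log^*m=\min\{h:\mathrm{tw}(h)\ge m\}.$$
Let $e^t_{(m)}$ be the $m$-th largest entry of $e^t$.

**Theorem 4 (General Objectives).** Let Assumptions 1–3 hold, with $q_t\le q$ and $\sigma_t\le\sigma$ for all $t\ge0$, where $q\in[1/2,1)$. Suppose every $W$ consecutive epochs contain $c\ge1$ disjoint cycles. Put
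$$E=\frac{(2W-1)\sigma}{1-q^c},\qquad I_t=D_0\,q^{c\lfloor(t+1)/W\rfloor}.$$
Then, for all $t\in\mathcal T$ and $m\in[N]$,
$$e^t_{(m)}\le I_t+2E\,q^{\log^*m-\log^*W-6},\qquad \frac{\|e^t\|}{\sqrt N}\le I_t+3E\,q^{\log^*N-\log^*W-6}.$$

*Proof:* See Appendix A. ∎

For $W=1$, the bound (2) allows every block to have a limiting error of $q^cE$. Theorem 4 shows that, after the initial transient, the number of blocks whose error exceeds any fixed positive level is bounded independently of $N$ and of the block sizes.

## V. Cycle Optimization

Because Theorems 1 and 3 are exact, they give necessary and sufficient cycle counts.

**Corollary 2 (Communication Cycle Requirement).** Fix $\rho\in(0,1)$, $\sigma>0$, $\nu>0$ and an integer $c\ge1$. Consider runs with any number of agents, zero initial error, $\sigma_t\le\sigma$ and $c(t)\ge c$.

1. The bound $\sup_t\|e^t\|\le\nu\sigma$ holds for all such runs with a common $\rho$-majorant if and only if
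$$\rho^c\le\begin{cases}\nu/(1+\nu),&\text{if }\nu/(1+\nu)\ge2\rho-1,\\ \sqrt{b^2+2b\rho}-b,&\text{otherwise,}\end{cases}$$
where $b=2\nu^2(1-\rho)$.
2. It holds for all such runs with a $\rho$-majorant in each epoch if and only if $\Gamma(\rho)\rho^c\le\nu/(1+\nu)$.

*Proof:* With $c(t)=c$ and $\sigma_t=\sigma$, the sequence (5) increases to the right side of (6). The right side of (8) increases to $\sigma\sum_{j\ge1}(\Gamma(\rho)\rho^c)^j$. By Proposition 1 below, these limits are the suprema of the errors in the two classes. Both are increasing in $\rho^c$, and solving for $\rho^c$ gives the stated conditions. ∎

In particular, for changing couplings and $\rho>1/2$, a bound uniform in $N$ and $t$ exists exactly when
$$\rho^{2c-1}<4(1-\rho).$$
With $\kappa=1/(1-\rho)$, this threshold is asymptotic to $\frac12\kappa\ln\kappa$ cycles per objective as $\kappa\to\infty$. With a common majorant, one cycle suffices.

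## VI. Worst-Case Examples

All examples have scalar blocks, use $\gamma_t=1$, and satisfy (1) and Assumptions 1–3. On a finite horizon, $U$ can be taken compact, so they belong to the class of [1].

### A. Time-Varying Quadratic Programs

**Proposition 1.** Fix a finite horizon $T$, numbers $\sigma_{-1},\dots,\sigma_{T-1}\ge0$, and cycle counts $c(t)\ge1$. Fix $\rho$ for Theorem 1, or $\rho_0,\dots,\rho_T$ for Theorem 3. Over all $N$, problems and schedules covered by the theorem, the supremum of $\|x(\eta_T)-\hat u^T\|$ equals the theorem's Euclidean bound. Quadratic objectives suffice.

*Proof:* We first describe one epoch. Take nonempty sets $V'\subseteq V\subseteq[N]$, and put $s^2=|V|/|V'|$. Let
$$M=\frac{\rho}{|V|}\mathbf 1_V\mathbf 1_V^T,\qquad f(u,t)=\tfrac12(u-\hat u^t)^T(I-M)(u-\hat u^t),$$
with $U$ large enough that projections are inactive. Then $\beta_t=1-\rho$, and $M$ is a $\rho$-majorant. An update in $V$ replaces the agent's signed error by $\rho$ times the mean signed error over $V$.

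Suppose the agents in $V'$ start with a common signed error $b$, and those outside $V$ have error zero. Keep $V'$ idle while $V\setminus V'$ performs many synchronous updates. The mean error over $V$ converges to the solution of
$$\bar b=s^{-2}b+(1-s^{-2})\rho\bar b.$$
Then let all agents perform $c(t)$ synchronous updates. This epoch has exactly $c(t)$ cycles. It leaves all agents in $V$ with a common error arbitrarily close to
$$\rho^{c(t)}\bar b=\frac{\rho^{c(t)}b}{\rho+(1-\rho)s^2}.\tag{9}$$

For Theorem 1, take $V=[N]$ in every epoch. Suppose all errors equal $\epsilon/\sqrt N$ before the change of objective. Shift the minimizer by $-\sigma_{t-1}\mathbf 1_{V'}/\sqrt{|V'|}$. At $t=0$, take $\epsilon=0$ and let the initial error play the role of this shift. Then $b=(\epsilon+s\sigma_{t-1})/\sqrt N$. By (9), the new Euclidean error approaches $\rho^{c(t)}$ times the ratio in (4). As $N$ grows, we can approximate the maximizing $s$ in each of the finitely many epochs. Continuity gives (5).

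For Theorem 3, choose nested sets $V_{-1}\subseteq\dots\subseteq V_T$ such that $s_t=\sqrt{|V_t|/|V_{t-1}|}$ approximates the maximizer defining $F_{\rho_t}(0,1)$. In epoch $t$, use $V=V_t$, $V'=V_{t-1}$, the parameter $\rho_t$, and the same form of shift. If the previous Euclidean error is $\epsilon$, then $b=(\epsilon+\sigma_{t-1})/\sqrt{|V_{t-1}|}$. By (9), the new Euclidean error approaches $\Gamma(\rho_t)\rho_t^{c(t)}(\epsilon+\sigma_{t-1})$, which gives (8). ∎

### B. Nonlinear Couplings

With $m$ senders that each have an old and a new value, receivers can see $2^m$ different mixtures. A nonlinear coupling can assign different mixtures to exponentially many receivers while remaining diagonally dominant. Repeating this construction produces the iterated logarithm.

**Theorem 5 (Lower Bound for General Objectives).** Let $q\in[1/2,1)$, $\sigma>0$ and $N\ge4$. For every sufficiently large $T$, there are a problem and a schedule with $q_t=q$, $\sigma_t=\sigma$, $D_0=0$ and $c(t)=1$ such that all but three agents satisfy
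$$|x_i(\eta_T)-\hat u_i^T|\ge2^{-36}\,\frac{\sigma}{1-q}\,q^{\log^*N}.$$
Each agent computes once per epoch, and every value it reads is at most one update old.

*Proof:* See Appendix B. ∎

Together with Theorem 4 for $W=c=1$, this shows that the worst Euclidean error from a zero initial error is
$$\Theta\!\left(\sqrt N\,\frac{\sigma}{1-q}\,q^{\log^*N}\right).$$
The implied constants are absolute and have not been optimized.

## VII. Conclusions

The Euclidean cost of total asynchrony depends on how the couplings vary. Under a common majorant, the error is independent of network size, and one or two cycles per objective give the synchronous asymptotic bound. Couplings that vary in time require a threshold number of cycles. Couplings that also vary with the state can make the error grow almost as fast as $\sqrt N$.

The lower bounds concern Algorithm 1 and do not apply to methods that wait for or buffer messages. The sharp dependence on $c$ and $W$ in Theorem 4 is left open.

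## Appendix

### A. Proof of Theorem 4

*Reduction to zero initial error.* Run the same schedule with every copy initialized at $\hat u^0$. By Lemma 1, (L1) and (L2), the largest distance between corresponding live values in the two runs never increases, and it contracts by $q$ over each cycle. At time $\eta_t$ it is at most $I_t$. It therefore suffices to treat $D_0=0$. We may also assume $\sigma>0$.

*A uniform bound.* Divide the epochs into consecutive groups of $W$, and put $b=W\sigma/(1-q^c)$. Suppose all live values are within $b$ of the current minimizer at the start of a group.

After $\ell$ cycles and $j$ changes of objective, all live values are within $q^\ell b+j\sigma$ of the current minimizer. Those computed in the group since its $\ell$-th cycle ended (since its start, if $\ell=0$) are within $q^{\ell+1}b+j\sigma$. The two statements follow together by induction, using Lemma 1, (L1) and (L2).

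The next group therefore starts with the bound $q^cb+W\sigma=b$. Hence all errors are at most $b+(W-1)\sigma\le E$. From now on we measure distances in units of $E$, so errors are at most $1$ and $W\sigma\le1$.

*Small nets.* Let $B_t$ be the product, over $j$, of the sets of values of block $j$ that are live at some time in $[\eta_{t-1},\eta_t]$. Every copy used in epoch $t$ lies in $B_t$. By (L1) and (L2), block $j$ of any point of $B_t$ has the form
$$(P_p(u))_j,\qquad u\in B_p,\quad \max\{0,t-W\}\le p\le t.\tag{10}$$
This includes initial values, since $P_0(\hat u^0)=\hat u^0\in B_0$.

Define
$$n_0=512W,\qquad n_{r+1}=2^{n_r^4},\qquad \varepsilon_r=(2-2^{-r})q^r.$$
Then $n_r\ge512W\cdot16^r$. We claim that, for all $r\ge0$ and all $t$, there are sets $J_{t,r}\subseteq[N]$ and $S_{t,r}\subseteq U$, each of size at most $n_r$, such that:

- every point of $S_{t,r}$ agrees with $\hat u^t$ outside the blocks in $J_{t,r}$;
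- every point of $B_t$ is within $\varepsilon_r$ of $S_{t,r}$ in $\|\cdot\|_{2,\infty}$.

For $r=0$, take $J_{t,0}=\emptyset$ and $S_{t,0}=\{\hat u^t\}$.

Assume the claim for $r$ and all $t$, and write $n=n_r$. Discard from each $S_{p,r}$ the points farther than $\varepsilon_r$ from $B_p$. Each remaining point $y$ satisfies $\|y-\hat u^p\|_{2,\infty}\le3$, and hence $\|y-\hat u^p\|\le3\sqrt n$.

Fix $t$, and let $Z$ be the union of the sets $P_p(S_{p,r})$ over the range of $p$ in (10). Then $|Z|\le2Wn\le2^n$. The Euclidean Lipschitz bound in Lemma 1 gives
$$\|z-\hat u^t\|\le3\sqrt n+W\sigma\le4\sqrt n\qquad(z\in Z).$$
Put $\theta=2^{-r-1}q^{r+1}\ge4^{-r-1}$. Let $J_{t,r+1}$ consist of the indices $j$ such that $\|z_j-\hat u^t_j\|>\theta$ for some $z\in Z$. Then
$$|J_{t,r+1}|\le2Wn\cdot\frac{16n}{\theta^2}\le512W\cdot16^rn^2\le n^3.$$

Let $S_{t,r+1}$ consist of all points whose block $j$ belongs to $\{z_j:z\in Z\}$ for $j\in J_{t,r+1}$, and equals $\hat u_j^t$ otherwise. Its size is at most $(2^n)^{n^3}=n_{r+1}$.

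By (10) and the maximum-norm Lipschitz bound, each block of a point of $B_t$ is within $q\varepsilon_r$ of the corresponding block of some $z\in Z$. For $j\notin J_{t,r+1}$, replacing $z_j$ by $\hat u^t_j$ costs at most $\theta$. Since $q\varepsilon_r+\theta=\varepsilon_{r+1}$, the claim follows.

*Counting.* The claim shows that at most $n_r$ entries of $e^t$ exceed $2q^r$. We have
$$\log_2(n_0^5)=45+5\log_2W\le\mathrm{tw}(4+\log^*W),\qquad n_{r+1}^5\le2^{n_r^5}.$$
Thus $n_r^5\le\mathrm{tw}(r+5+\log^*W)$.

Take $r=\log^*m-\log^*W-6$. If $r<0$, the uniform bound suffices for both assertions. Otherwise,
$$n_r^5\le\mathrm{tw}(\log^*m-1)<m,$$
so $e^t_{(m)}\le2q^r$. With $m=N$, we also obtain
$$\frac{\|e^t\|^2}{N}\le\frac{n_r}{N}+4q^{2r}\le n_r^{-4}+4q^{2r}\le5q^{2r}.\qquad\blacksquare$$

### B. Proof of Theorem 5

*Levels.* Define
$$m_0=2^{32},\qquad m_{r+1}=2^{m_r^{1/4}},\qquad \theta_r=m_r^{-1/8}.$$
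Each $m_r$ is an even integer. Induction gives $1/\theta_r\ge\mathrm{tw}(r+3)$, so $\sum_r\theta_r\le1/15$. Put
$$p_r=q(1-\theta_{r+1}),\qquad a_0=\frac{\sigma}{12m_0(1-q)},\qquad a_{r+1}=p_r(1-2\theta_r)a_r.$$

Reserve three agents, with variables $w,b_0,b_1$. Fill levels $0,1,\dots,L$ with the others, placing $m_r$ agents in level $r$. The last level may be incomplete. If $L\ge1$, then $N>m_{L-1}\ge\mathrm{tw}(L+2)$. In every case $L\le\log^*N$, and therefore
$$a_r\ge\Big(1-3\sum_j\theta_j\Big)q^ra_0\ge2^{-36}\frac{\sigma}{1-q}\,q^{\log^*N}\qquad(r\le L).\tag{11}$$

Variables in level $r$ are constrained to $[-a_r,a_r]$. The intervals for $w,b_0,b_1$ are taken large enough to contain their minimizers and unprojected iterates up to time $T$.

*Codewords.* Fix $r<L$, and abbreviate $m=m_r$ and $\theta=\theta_r$. Consider the sign vectors in $\{\pm1\}^m$ whose second half is the negative of the first. Choose a maximal family of them whose distinct members satisfy
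$$|\chi^T\chi'|\le\theta^2m/2.$$
By Hoeffding's inequality, each member excludes at most a fraction $2e^{-\theta^4m/16}=2e^{-\sqrt m/16}$ of the candidates, itself included. The family therefore has at least $\frac12e^{\sqrt m/16}\ge m_{r+1}$ members. Assign a distinct member $\chi$ to each agent of level $r+1$.

Let $y\in[-a_r,a_r]^m$ denote the variables of level $r$, and put $z_\chi=\chi^Ty/m$. Call $\chi$ *active* if $|z_\chi|>\theta a_r$. If $\nu$ codewords are active, summing them with the signs of $z_\chi$ and applying Cauchy–Schwarz gives
$$\nu\theta a_rm\le a_r\sqrt m\,\sqrt{\nu m+\nu^2\theta^2m/2}.$$
Hence at most $2/\theta^2$ codewords are active at any feasible point.

*Coupling between levels.* Let $h_r$ be the $C^2$ function that vanishes on $(-\infty,\theta a_r]$ and whose second derivative is the symmetric triangle of area one on $[\theta a_r,3\theta a_r]$. Then
$$0\le h_r'\le1,\qquad 0\le h_r''\le\frac1{\theta a_r},\qquad h_r(a_r)=(1-2\theta)a_r.$$
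Writing $y'_\chi$ for the variables of level $r+1$, define
$$\Phi_r=p_r\sum_\chi\Big[(a_{r+1}+y'_\chi)h_r(z_\chi)+(a_{r+1}-y'_\chi)h_r(-z_\chi)\Big].$$

On $U$, the Hessian of $\Phi_r$ has a nonnegative diagonal. Only active codewords contribute to this Hessian, each through just one of its two terms. The absolute row sum for $y'_\chi$ is at most $p_r$. Since $a_{r+1}\le a_r$, the absolute row sum for $y_j$ is at most
$$p_r\,\frac2{\theta^2}\left(\frac1m+\frac2{\theta m}\right)\le6q\theta^5\le q\theta_r.$$

*The objective.* Let $\hat u^t$ have $w=-\sigma t$ and all other coordinates zero. With $\pi=t\bmod2$, define
$$\Psi_t=q(w+\sigma t)b_\pi+\frac{(-1)^tq}{m_0}\,b_{1-\pi}\sum_{j\in\text{level }0}u_j+\sum_{r<L}\Phi_r,$$
$$f(u,t)=\tfrac12\|u-\hat u^t\|^2-\Psi_t(u).$$

The absolute row sums of $\nabla^2\Psi_t$ are at most $q$ for the three reserved agents. They are at most $q/m_0+q\theta_0\le q$ in level $0$, and at most $p_{r-1}+q\theta_r=q$ in level $r\ge1$. The diagonal is nonnegative. Thus Assumption 2 holds with $\beta_t=1-q$, and (1) holds with $\gamma_t=1$.

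Since $\nabla\Psi_t(\hat u^t)=0$, the point $\hat u^t$ is the minimizer, and it moves by $\sigma$ per epoch. An update of agent $i$ projects $\hat u^t_i+\partial_i\Psi_t(u^i)$ onto $U_i$.

*The schedule.* Initialize all copies at zero. In epoch $t$, updates occur at successive ticks in the order
$$b_\pi,\quad w,\quad\text{level }0,\quad\dots,\quad\text{level }L,\quad b_{1-\pi}.$$
Agents in the same level update simultaneously. Before its update, $w$ receives the new value of $b_\pi$. Before its update, the agent with codeword $\chi$ receives the new value of $y_j$ from the preceding level exactly when $\chi_j=1$. All remaining messages arrive at the end of the epoch. Thus $c(t)=1$, and no value read is more than one update old.

*The trajectory.* Let $\zeta_t$ be the value computed for $b_\pi$ in epoch $t$. The signed error of $w$ at the end of that epoch is $q\zeta_t$. Hence $\zeta_0=0$ and $\zeta_t=q(q\zeta_{t-1}+\sigma)$. For all sufficiently large $t$,
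$$\zeta_t=\frac{q\sigma(1-q^{2t})}{1-q^2}\ge\frac{\sigma}{6(1-q)}.\tag{12}$$

We claim that all agents in level $r$ end epoch $t$ with a common value $\alpha_r^t$. Set $\alpha_r^{-1}=\zeta_{-1}=0$, and argue by induction on $t$ and then on $r$.

An updating agent sees the common old value throughout its own level. Every codeword sums to zero, so $\Phi_r$ contributes nothing to an update in level $r$. An agent in level $r+1$ sees $z_\chi=(\alpha_r^t-\alpha_r^{t-1})/2$ for its own codeword $\chi$. Writing $\psi_r(z)=h_r(z)-h_r(-z)$, we obtain
$$\alpha_0^t=\Pi_{[-a_0,a_0]}\!\left[\frac{(-1)^tq\zeta_{t-1}}{m_0}\right],\qquad \alpha_{r+1}^t=p_r\,\psi_r\!\left(\frac{\alpha_r^t-\alpha_r^{t-1}}2\right),$$
which proves the claim.

By (12), $\alpha_0^t=(-1)^ta_0$ for all large $t$. If level $r$ has the values $(-1)^{t-1}a_r$ and $(-1)^ta_r$ in epochs $t-1$ and $t$, then
$$\alpha_{r+1}^t=(-1)^tp_r(1-2\theta_r)a_r=(-1)^ta_{r+1}.$$
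For sufficiently large $T$, every agent in level $r$ therefore has error exactly $a_r$ at time $\eta_T$. The theorem follows from (11). ∎
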